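# Tight Mistake Bounds for Rocchio's Relevance Feedback Algorithm with Negative Weights Set to Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhu proved that Rocchio's relevance feedback algorithm makes $\Omega(n)$ mistakes in searching for a monotone disjunction of at most $k$ terms over $\{0,1\}^n$, with any of the four typical similarities. Their model omits one step of the algorithm as it is commonly used, in which negative query weights are set to zero. We determine the effect of this step. Start from the zero query, and suppose that each update combines the current query with the newly judged document. For every fixed $k$, the optimal mistake bound is $\Theta(n^{2k/(2k+1)})$ with the inner product, the Dice coefficient and the Jaccard coefficient, but it is $\Theta(n)$ with the cosine coefficient. If each update may reuse all judged documents, the corresponding bounds are $\Theta(\sqrt{kn})$ and $\Theta(\min\{n,(kn)^{2/3}\})$, for all $k\le n$. The lower bounds allow the thresholds and the updating factors to be chosen adaptively.

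**Keywords:** relevance feedback, truncation, similarity, supervised learning, mistake bound.

## 1. Introduction

Rocchio's algorithm (Rocchio, 1971) improves a query vector by adding the documents that the user judges relevant and subtracting those judged irrelevant. Chen and Zhu (2002) analyzed it as an on-line learning algorithm. Extending the Perceptron lower bound of (Kivinen et al., 1997), they proved that it makes $\Omega(n)$ mistakes on monotone disjunctions of at most $k$ out of $n$ terms, even when $k=1$. Their bound holds for all thresholds and updating factors, and for the inner product, Dice, cosine and Jaccard similarities. The study was continued in (Chen and Fu, 2007). For the inner product and a fixed updating factor, the bound was raised to $\Omega(k(n-k))$ in (Chen et al., 2010).

In these papers the query is a linear combination of the initial query and the judged documents. The usual description of the algorithm has one more step: negative weights are replaced by zero (Lewis et al., 1996; Manning et al., 2008, section 9.1.1). We call this step *truncation*. Chen and Zhu define a similarity to be non-negative, and for their four similarities truncation is what guarantees this. We ask whether their lower bound survives it.

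The closest earlier work concerns the Perceptron with sign constraints. Amit et al. (1989) proved convergence, and Magri (2015) showed that the Perceptron's error bounds carry over to the truncated update. For disjunctions such bounds are of order $kn$. Algorithms that leave the span of the examples can do much better (Warmuth and Vishwanathan, 2005). In particular, the multiplicative algorithm Winnow makes $O(k\log n)$ mistakes (Littlestone, 1988), and in regression non-negativity alone can promote sparsity (Slawski and Hein, 2013). Lower bounds for rotation invariant algorithms, such as the recent one of Ghosh et al. (2026), do not apply to truncation. We know of no earlier sublinear mistake bound for the truncated Rocchio algorithm, nor of a polynomial lower bound for it with adaptive parameters.

The main contribution of this paper is the following table of optimal mistake bounds from the zero initial query. An *incremental* update uses the current query and the newest document. A *cumulative* update may use all judged documents.

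| | inner product, Dice, Jaccard | cosine |
|---|---|---|
| no truncation (Chen and Zhu, 2002) | $\Omega(n)$ | $\Omega(n)$ |
| truncated, incremental, $k$ fixed | $\Theta(n^{2k/(2k+1)})$ | $\Theta(n)$ |
| truncated, cumulative, $1\le k\le n$ | $\Theta(\sqrt{kn})$ | $\Theta(\min\{n,(kn)^{2/3}\})$ |

The second row is our main result. Truncation breaks the linear bound, and the exponents $2/3,\ 4/5,\ 6/7,\ldots$ depend on the number of target terms. Chen and Zhu also remarked that they knew no theorem on how the choice of similarity influences performance. With truncation, that choice can cost a polynomial factor.

Our upper bounds use truncation to erase the terms of an irrelevant document. This is the elimination step of Winnow1, and the idea of comparing the weight created with the weight erased is also from (Littlestone, 1988). What is new in the incremental upper bound is a falling sequence of $k+1$ thresholds. The matching lower bound needs a new adversary, which defends each range of thresholds with a different target term. In Theorem 14 we use the method of pairs of examples from (Kivinen et al., 1997; Chen and Zhu, 2002), with a grid in place of a Hadamard matrix.

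All our bounds concern the worst case, in which the user is an adversary and the target must be found exactly.

Section 2 defines the algorithms, and section 3 contains the technical lemmas. The mistake bounds are proved in section 4. Section 5 discusses the roles of the threshold and the initial query, and section 6 lists open problems.

## 2. Rocchio's Algorithm with Truncation

We identify a document $\mathbf x\in\{0,1\}^n$ with its set of terms and write $|\mathbf x|$ for its length. For a query vector $\mathbf q$ and a set $X$ of terms, let $q(X)=\sum_{i\in X}q_i$ be the *weight* of $X$. With $\|\mathbf q\|$ the Euclidean norm, the four similarities are

$$
\begin{aligned}
\text{inner product: } m_1(\mathbf q,\mathbf x)&=q(\mathbf x), &
\text{Dice: } m_2(\mathbf q,\mathbf x)&=\frac{2q(\mathbf x)}{\|\mathbf q\|^2+|\mathbf x|},\\
\text{cosine: } m_3(\mathbf q,\mathbf x)&=\frac{q(\mathbf x)}{\|\mathbf q\|\sqrt{|\mathbf x|}}, &
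\text{Jaccard: } m_4(\mathbf q,\mathbf x)&=\frac{q(\mathbf x)}{\|\mathbf q\|^2+|\mathbf x|-q(\mathbf x)}.
\end{aligned}
$$

A similarity with a zero denominator is taken to be zero. We write $[\mathbf v]_+$ for the vector with components $\max\{v_i,0\}$.

DEFINITION 1. *A classifier $(\mathbf q,\psi,m)$ accepts $\mathbf x$ if $m(\mathbf q,\mathbf x)\ge\psi$ and rejects it otherwise. A target is a nonempty set of at most $k$ terms, and a document is relevant if it contains a target term. At step $t$ the algorithm presents a classifier $(\mathbf q_t,\psi_t,m)$. If it accepts exactly the relevant documents, learning ends. Otherwise the user returns a misclassified example $\mathbf x_t$, and the algorithm is charged one mistake.*

This is the learning model of (Chen and Zhu, 2002). The initial query $\mathbf q_1$ is always non-negative. We call it *sparse* if at least $n/2$ of its components are zero.

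DEFINITION 2. *An incremental truncated Rocchio algorithm updates its query by*
$$\mathbf q_{t+1}=[\alpha_t\mathbf q_t+\beta_t\mathbf x_t]_+ , \tag{1}$$
*where $\alpha_t>0$. The factor $\beta_t$ is non-negative if $\mathbf x_t$ is relevant, and is any real number otherwise.*

DEFINITION 3. *A cumulative truncated Rocchio algorithm updates its query by*
$$\mathbf q_{t+1}=\Big[\alpha_t\mathbf q_t+\beta_{t,0}\mathbf q_1+\sum_{j=1}^t\beta_{t,j}\mathbf x_j\Big]_+ , \tag{2}$$
*where $\alpha_t\ge0$ and the $\beta_{t,j}$ are any real numbers.*

REMARK 4. *(a) Thresholds and factors may depend on the whole history. Our adversaries fix the target in advance, so the lower bounds hold even for a randomized algorithm that is told the target.*

*(b) If $\psi_t\le0$, the empty document is misclassified. Our adversaries present it at every such step, and this affects none of their bookkeeping. We therefore assume $\psi_t>0$ in the lower bounds.*

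## 3. Technical Lemmas

We first describe the sets of documents that the four similarities can accept.

LEMMA 5. *Let $\mathbf q\ge\mathbf 0$ and $\psi>0$. For $m\in\{m_1,m_2,m_4\}$ there are $\theta>0$ and $\lambda\ge0$, with $\lambda=0$ for $m_1$, such that $(\mathbf q,\psi,m)$ accepts $\mathbf x$ if and only if*
$$e(\mathbf x):=q(\mathbf x)-\lambda|\mathbf x|\ \ge\ \theta. \tag{3}$$
*For $m_3$ there is a $c>0$ such that a nonempty $\mathbf x$ is accepted if and only if*
$$q(\mathbf x)\ge c\sqrt{|\mathbf x|}, \tag{4}$$
*and every $c>0$ is obtained from some $\psi>0$.*

*Proof.* If $\mathbf q=\mathbf 0$, nothing is accepted and the claims are trivial. Otherwise take $\theta=\psi$ for $m_1$, take $\theta=\psi\|\mathbf q\|^2/2$ and $\lambda=\psi/2$ for $m_2$, and take $c=\psi\|\mathbf q\|$ for $m_3$. Since $m_4=m_2/(2-m_2)$ and $0\le m_2\le1$, we have $m_4\ge\psi$ if and only if $m_2\ge2\psi/(1+\psi)$. □

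LEMMA 6. *Let $\mathbf v$ be a vector of non-negative integers, let $1\le\theta\le n$, and let $m\in\{m_2,m_4\}$. For some $\psi$, the classifier $(2n\mathbf v,\psi,m)$ accepts exactly the documents with $v(\mathbf x)\ge\theta$.*

*Proof.* It suffices to treat $m_2$ and integer $\theta$. If $\mathbf v=\mathbf 0$, take $\psi=1$. Otherwise take $\psi=(\theta-\frac12)/(n\|\mathbf v\|^2)$. Acceptance then means
$$v(\mathbf x)\ge\Big(\theta-\frac12\Big)\Big(1+\frac{|\mathbf x|}{4n^2\|\mathbf v\|^2}\Big),$$
and the right side lies between $\theta-\frac12$ and $\theta-\frac14$. □

In the lower bounds for incremental algorithms we divide $\mathbf q_t$ by $\alpha_1\cdots\alpha_{t-1}$. The update becomes $\mathbf q\leftarrow[\mathbf q+\beta\mathbf x]_+$, with $\beta\ge0$ for relevant $\mathbf x$. The descriptions (3) and (4) remain valid with rescaled $\theta,\lambda,c$. After this normalization, a weight can decrease only when its term occurs in an irrelevant example.

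The algorithm can still change the scale of its weights at any time by using a large factor. The next construction lets the adversary follow that scale.

DEFINITION 7. *A reserve strategy with positive integer parameters $\ell,r$ uses at most $n/2$ terms. They include the target terms $a_1,\ldots,a_k$ and a set $W$ of at least $\ell$ other terms.*

*Start. If $\mathbf q_1$ is sparse, all terms used are chosen among those of weight zero, and the adversary presents the rejected document $\{a_1\}\cup W$ until the algorithm answers with a positive factor. If $\mathbf q_1$ is not sparse, all terms used are chosen among those of positive weight, and the lightest of them are the target terms. In both cases every term of $W$ now has positive weight, at least that of each target term. The adversary sets $h=\ell$ and opens an epoch.*

*Epochs. When an epoch opens, its unit $w$ is the $h$-th largest weight in $W$, and its reserve $H$ consists of the $h$ heaviest terms of $W$. The reserve is split into $r$ ordered groups of at most $\lceil\ell/r\rceil$ terms each. At any moment, $G$ denotes the set of terms of weight less than $2w$ in the first group that has such a term.*

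*Rules. Every relevant example contains at least $\ell$ terms of $W$. Terms of $H$ that occur in an irrelevant example are deleted from $H$ and from their groups, and $h$ is decreased accordingly. Fewer than $\ell$ deletions are made in all. If after an update the $h$-th largest weight in $W$ is at least $2w$, the step is called closing, and a new epoch opens.*

LEMMA 8. *A reserve strategy has the following properties.*

*(a) Before each step, every term of $H$ has weight at least $w$, and fewer than $\ell$ terms of $W$ have weight at least $2w$. Moreover, $G\ne\emptyset$ and $q(G)\le2w\lceil\ell/r\rceil$.*

*(b) The factor of a relevant example is less than $2w$ if the step is not closing, and is at most the next unit if it is closing.*

*(c) In one epoch, the factors of the non-closing steps that present a relevant example containing $G$ sum to at most $3rw$.*

*(d) Let $a$ be a target term. Suppose that in every epoch so far, the factors of the non-closing steps whose example contains $a$ sum to at most $B$ times the unit of that epoch. Then $q_a\le2(B+1)w$.*

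*Proof.* (a) The weight of a term does not decrease while it stays in $H$. Before a step, the $h$-th largest weight in $W$ is less than $2w$, so fewer than $h=|H|\le\ell$ terms of $W$ have weight at least $2w$. The claims follow.

(b) After the update at least $\ell\ge h$ terms of $W$ have weight at least $\beta$. Hence the $h$-th largest weight is at least $\beta$.

(c) Consider those of the steps at which $G$ lies in one given group, and take a term that belongs to $G$ at the last of them. It belonged to $G$ at all the earlier ones. Its weight was at least $w$ when the epoch opened and is still less than $2w$, so the earlier factors sum to less than $w$. By (b), the last factor is less than $2w$. There are $r$ groups.

(d) Let $w_1,w_2,\ldots,w$ be the units so far. Each is at least twice the preceding one. We have $q_a\le w_1$ when the first epoch opens, and by (b) the step that closes epoch $i-1$ adds at most $w_i$. Therefore $q_a\le\sum_i(B+1)w_i\le2(B+1)w$. □

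A *pool* is a set $P$ of $10\ell$ non-target terms. Its *potential* $\Phi(P)$ is the sum of the $5\ell$ largest of the numbers $\min\{q_i,4w\}$, $i\in P$. Thus $0\le\Phi(P)\le20\ell w$. The next lemma says that a pool always supplies either cheap padding for a relevant example, or an irrelevant example whose erasure costs little.

LEMMA 9. *Let $P$ be a pool in which fewer than $\ell$ terms have weight at least $2w$. Let $e$ be as in (3), and let $\sigma>0$. One of the following holds.*

*(a) There is a $Y\subseteq P$ with $|Y|=2\ell$ and $e(Y)<\sigma/2$, such that adding any $\beta\in[0,2w]$ to the weights in $Y$ increases $\Phi(P)$ by at least $\beta\ell$.*

*(b) There is an $X\subseteq P$ with $e(X)\ge\sigma$, such that replacing the weights in $X$ by any non-negative numbers decreases $\Phi(P)$ by at most $2\sigma+4w$.*

*Proof.* Number the terms of $P$ so that $q_1\ge\cdots\ge q_{10\ell}$, and put $\tilde q_i=\min\{q_i,4w\}$. Let
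$$Y=\{4\ell+1,\ldots,5\ell\}\cup\{9\ell+1,\ldots,10\ell\}.$$
All weights in $Y$ are less than $2w$. Adding $\beta\le2w$ to them increases $\tilde q_1+\cdots+\tilde q_{5\ell}$ by $\beta\ell$, and hence increases $\Phi(P)$ by at least as much. So (a) holds if $e(Y)<\sigma/2$.

Suppose $e(Y)\ge\sigma/2$. With $b=q_{4\ell}$ and $d=q_{9\ell}$ we obtain
$$\ell(b+d-2\lambda)\ge\sigma/2. \tag{5}$$
Since $b\ge d$, this gives $b-\lambda\ge\sigma/(4\ell)$, so $e(\{1,\ldots,4\ell\})\ge\sigma$. Let $X=\{1,\ldots,s\}$, where $s\le4\ell$ is least with $e(X)\ge\sigma$.

After any change of the weights in $X$, the potential is at least $\tilde q_{s+1}+\cdots+\tilde q_{s+5\ell}$. Since $s+5\ell\le9\ell$, the decrease is at most
$$\sum_{i\le s}(\tilde q_i-\tilde q_{5\ell+i})\le\sum_{i<s}(q_i-d)+4w.$$
For $i\le4\ell$, inequality (5) gives $2\lambda\le q_i+d$, that is, $q_i-d\le2(q_i-\lambda)$. By the minimality of $s$, we conclude that $\sum_{i<s}(q_i-d)\le2\sigma$. Thus (b) holds. □

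For cumulative algorithms we need only a subadditivity property.

LEMMA 10. *Consider a cumulative algorithm. Let the term $a$ and all terms of a set $X$ have initial weight zero. Suppose that every example so far contains exactly one term of $X$ if it contains $a$, and no term of $X$ otherwise. Then $q_a\le q(X)$.*

*Proof.* The inequality holds initially. Suppose it holds before an update, and let $\mathbf z$ be the vector inside the brackets in (2). Since $\alpha_t\ge0$, the hypothesis gives $z_a\le z(X)$. Therefore $\max\{z_a,0\}\le\sum_{i\in X}\max\{z_i,0\}$. □

## 4. Tight Mistake Bounds

### 4.1. Incremental Feedback

An incremental algorithm cannot erase a term for good, because the next relevant example may bring it back. A high threshold makes repeated erasing fast, but it lets the user keep returning the same target term. The following algorithm lowers its threshold in stages, so that each stage forces a further target term to appear.

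THEOREM 11. *For $m\in\{m_1,m_2,m_4\}$ there is an incremental truncated Rocchio algorithm with $\mathbf q_1=\mathbf 0$ that makes at most $8k^2n^{2k/(2k+1)}$ mistakes. It uses $\alpha_t=1$, one fixed factor for relevant examples, and one fixed factor for irrelevant examples.*

*Proof.* We give the algorithm for $m_1$. Its weights are integers and its thresholds lie in $[1,n]$, so Lemma 6 transfers it to $m_2$ and $m_4$ after the factors are multiplied by $2n$.

Let $\rho=n^{1/(2k+1)}$ and $\theta_j=\rho^{k+1-j}$ for $0\le j\le k$. The factor is $1$ for a relevant example and $-n$ for an irrelevant one. The algorithm runs in phases $0,\ldots,k$ and uses the threshold $\theta_j$ in phase $j$. For $j<k$, phase $j$ ends after $k\lceil\theta_{j+1}\rceil\le2k\theta_{j+1}$ relevant examples. A weight is increased only when it is less than $\theta_0\le n$, so no weight exceeds $n$. Hence an irrelevant example sets the weights of all its terms to zero.

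We claim that when phase $j$ begins, at most $k-j$ target terms have weight less than $\theta_j$. This is trivial for $j=0$. Target weights never decrease, so every relevant example of phase $j$ contains one of these light target terms. If the phase is completed, one of them has gained at least $\theta_{j+1}$, which proves the claim for $j+1$. In particular, phase $k$ has no relevant examples. The number of relevant examples is therefore at most $2k^2\rho^k\le2k^2n/\rho$.

Call $\sum_i\max\{q_i-1,0\}$ the *excess*. A relevant example of phase $j$ has fewer than $\theta_j$ terms of positive weight, so it adds less than $\theta_j$ to the excess. Since $\theta_j\theta_{j+1}\le\theta_0\theta_1=n$, the total excess ever created is at most $2k^2n$.

Suppose an irrelevant example of phase $j$ erases $z$ terms of positive weight and an amount $y$ of excess. Then $z+y\ge\theta_j\ge\rho$, so
$$1\le z/\theta_j+y/\rho .$$
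Over consecutive irrelevant examples the numbers $z$ sum to at most $n$. So they sum to at most $n(1+2k\theta_{j+1})$ in phase $j<k$, and to at most $n$ in phase $k$. The number of irrelevant examples is thus at most
$$\sum_{j=0}^k\frac n{\theta_j}+\sum_{j=0}^{k-1}\frac{2kn\theta_{j+1}}{\theta_j}+\frac{2k^2n}{\rho}\le(k+1+4k^2)\frac n\rho .$$
Altogether there are at most $8k^2n/\rho$ mistakes. □

We now prove that no choice of thresholds and factors improves the exponent. The adversary keeps a separate pool for each range of thresholds. To raise the weight of $a_j$ the algorithm must fill the pool $P_j$, and it can empty that pool only at the rate allowed by the $j$-th range.

THEOREM 12. *Let $m\in\{m_1,m_2,m_4\}$ and $\ell=\lfloor n/(46k)\rfloor$. Let $\mathbf q_1$ be sparse, or arbitrary if $m=m_1$. Every incremental truncated Rocchio algorithm can be forced to make at least*
$$T=\big\lfloor\ell^{2k/(2k+1)}/500\big\rfloor$$
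*mistakes on a disjunction of $k$ terms.*

*Proof.* Assume $T\ge1$, and set
$$\rho=\ell^{1/(2k+1)},\qquad u_j=60\rho^{k+1-j}\ \ (0\le j\le k),\qquad r=\lceil\rho^k\rceil,\qquad p=\lceil8u_k\rceil .$$
Then $T\le\ell/(500\rho)$ and $p\le481\rho$, so $pT<\ell$.

The adversary follows a reserve strategy with parameters $\ell,r$ and $|W|=(10k+11)\ell$. It also sets aside a set $Z$ of $\ell$ further terms. In all it uses at most $23k\ell\le n/2$ terms. Whenever an epoch opens, it chooses disjoint pools $P_0,\ldots,P_k$ in $W\setminus H$. By Lemma 8(a), Lemma 9 applies to these pools before every step, and
$$q(G)\le4\rho^{k+1}w\le u_0w .$$

We show by induction that the adversary can play $T$ steps after the start, with
$$q_{a_j}\le u_jw\qquad(1\le j\le k) \tag{6}$$
holding before each of them. This is true when the first epoch opens. Assume (6), and describe the current classifier by (3).

*Case 1: $\theta>4u_0w$.* Apply Lemma 9 to $P_0$ with $\sigma=\theta$. In alternative (b), present $X$, which is irrelevant and accepted. In alternative (a), present the relevant document $\mathbf x=\{a_1\}\cup G\cup Y$. It is rejected, because $e(\mathbf x)<u_1w+u_0w+\theta/2<\theta$.

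*Case 2: $4u_jw<\theta\le4u_{j-1}w$ for some $1\le j\le k$.* Apply Lemma 9 to $P_j$ with $\sigma=\theta$. In alternative (b), present $X$. In alternative (a), present $\mathbf x=\{a_j\}\cup Y$. It is rejected, because $e(\mathbf x)<u_jw+\theta/2<\theta$.

*Case 3: $\theta\le4u_kw$ and $\lambda\le w/2$.* Present any $p$ terms of $H$. This irrelevant document is accepted, because $e(\mathbf x)\ge pw/2\ge\theta$.

*Case 4: $\theta\le4u_kw$ and $\lambda>w/2$.* Here $m\ne m_1$, so $\mathbf q_1$ is sparse and the terms of $Z$ not yet used have weight zero. Apply Lemma 9 to $P_k$ with $\sigma=4u_kw\ge\theta$. In alternative (b), present $X$. In alternative (a), present $\{a_k\}\cup Y$ together with $p$ unused terms of $Z$. This document is rejected, because $e(\mathbf x)<u_kw+2u_kw-pw/2<0$.

Every case produces a mistake. Since $pT<\ell$, neither $H$ nor $Z$ runs out, and the rules of Definition 7 are obeyed.

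It remains to verify (6) after the step. Fix $j\ge1$ and an epoch with unit $w$, and consider its non-closing steps so far. The weights in $P_j$ change only at steps that use $P_j$, and at these steps $\sigma\le4u_{j-1}w$. By Lemma 9(b), an irrelevant example decreases $\Phi(P_j)$ by at most
$$(8u_{j-1}+4)w\le9\rho u_jw .$$
By Lemmas 8(b) and 9(a), a relevant example that uses $P_j$ and receives the factor $\beta$ increases $\Phi(P_j)$ by at least $\beta\ell$. Since $0\le\Phi(P_j)\le20\ell w$, these factors sum to at most
$$\frac{20\ell w+9T\rho u_jw}{\ell}\le\Big(20+\frac{9u_j}{500}\Big)w .$$

The only other examples containing a target term are those of Case 1, which contain $a_1$. By Lemma 8(c), their factors sum to at most $3rw\le u_1w/10$. So Lemma 8(d) applies to $a_j$ with $B=20+0.118u_j$. As $u_j\ge60$, we obtain for the current unit
$$q_{a_j}\le(42+0.236u_j)w\le u_jw .$$
This completes the induction. □

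With the cosine coefficient, short irrelevant documents are accepted much more easily than long relevant ones. The adversary then needs no intermediate ranges of thresholds.

THEOREM 13. *Let $m=m_3$. For every initial query, every incremental truncated Rocchio algorithm can be forced to make $\Omega(n)$ mistakes on a target of one term. With $\mathbf q_1=\mathbf 0$, some incremental algorithm makes at most $kn$ mistakes on every target of at most $k$ terms.*

*Proof.* Let $r=\lfloor\sqrt{n/12}\rfloor$ and $\ell=r^2$. The adversary follows a reserve strategy with one target term $a$ and $|W|=5\ell$, for $\lfloor\ell/401\rfloor$ steps. When an epoch opens, it chooses a set $P\subseteq W\setminus H$ of $4\ell$ terms. Every relevant example will contain $G$, so Lemma 8 gives
$$q_a\le2(3r+1)w\le8rw,\qquad q(G)\le2rw .$$
Describe the current classifier by (4).

If $c\le20w$, present $400$ terms of $H$. Their weight is at least $400w\ge c\sqrt{400}$, so they are accepted.

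If $c>20w$ and $q(P)\ge2cr=c\sqrt{|P|}$, present $P$, which is accepted.

Otherwise the set $Y$ of the $\ell$ lightest terms of $P$ has $q(Y)<cr/2$. Present $\mathbf x=\{a\}\cup G\cup Y$. It is rejected, because
$$q(\mathbf x)<10rw+cr/2<cr\le c\sqrt{|\mathbf x|}.$$
Each step is a mistake, and fewer than $\ell$ terms are deleted from the reserve. This proves the lower bound.

For the upper bound, use $\alpha_t=1$, the factors $1$ and $-k$, and $c=1/\sqrt n$. A document is then accepted exactly when it has a term of positive weight. Each relevant example gives positive weight to a new target term, so there are at most $k$ of them and no weight exceeds $k$. Each irrelevant example erases a term of positive weight, so at most $n-1$ of them follow each relevant one. □

### 4.2. Cumulative Feedback

Call a term *alive* if it has occurred in no irrelevant example. A cumulative algorithm can keep all other terms at weight zero.

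THEOREM 14. *Let $1\le k\le n$. For any of the four similarities and any sparse initial query, every cumulative truncated Rocchio algorithm can be forced to make $\Omega(\sqrt{kn})$ mistakes. For $m\in\{m_1,m_2,m_4\}$ and $\mathbf q_1=\mathbf 0$, some cumulative algorithm makes at most $4\sqrt{kn}$ mistakes.*

*Proof.* For the lower bound we may assume $k\le n/8$, by using fewer target terms if necessary. Let $s=\lfloor\sqrt{n/(8k)}\rfloor$. Among the terms of initial weight zero, choose $a_1,\ldots,a_k$, an $s\times s$ grid of terms for each $a_j$, and $s+1$ padding terms. These are at most $4ks^2\le n/2$ terms.

For each $j$ in turn, the adversary plays rounds $t=1,\ldots,s$ on the $j$-th grid. Let $\mathbf x'$ consist of $a_j$ and row $t$. Let $X$ be the first $t-1$ entries of column $t$, and let $\mathbf x''$ be $X$ padded to length $s+1$. The example of round $t$ will be $\mathbf x'$ or $\mathbf x''$.

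No term of row $t$ has occurred yet, so the row has weight zero. An earlier example contains exactly one term of $X$ if it contains $a_j$, and none otherwise. By Lemma 10,
$$q(\mathbf x')=q_{a_j}\le q(X)\le q(\mathbf x'').$$
On documents of equal length, each similarity is a non-decreasing function of the weight. So either the relevant document $\mathbf x'$ is rejected or the irrelevant document $\mathbf x''$ is accepted. This gives $ks=\Omega(\sqrt{kn})$ mistakes.

For the upper bound it suffices, by Lemma 6, to treat $m_1$. Let $R$ and $N$ be the lists of relevant and irrelevant examples so far. Use
$$\mathbf q=\Big[\sum_{\mathbf x\in R}\mathbf x-2n\sum_{\mathbf x\in N}\mathbf x\Big]_+,\qquad\theta=\big\lceil\sqrt{n/k}\,\big\rceil .$$
Each relevant example increases a target weight that is less than $\theta$. Hence $|R|\le k\theta\le2n$, and only alive terms have positive weight.

Each term is raised from zero at most once, and each relevant example raises at most $\theta-1$ positive weights. So the total weight created is at most $n+k\theta(\theta-1)$. Each irrelevant example erases weight at least $\theta$. The number of mistakes is therefore at most $k\theta+n/\theta+k(\theta-1)\le4\sqrt{kn}$. □

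THEOREM 15. *Let $m=m_3$ and $1\le k\le n$. For any sparse initial query, every cumulative truncated Rocchio algorithm can be forced to make $\Omega(\min\{n,(kn)^{2/3}\})$ mistakes. With $\mathbf q_1=\mathbf 0$, some cumulative algorithm makes at most $\min\{n,8(kn)^{2/3}\}$ mistakes.*

*Proof.* For the lower bound let $\ell=\lfloor n/12\rfloor$. We may assume $k\le\ell/16$. Put
$$s=\Big\lfloor\min\Big\{\Big(\frac{\ell^2}{32k}\Big)^{1/3},\frac{\ell}{16k}\Big\}\Big\rfloor,\qquad r=\Big\lceil\frac{16s^2}{\ell}\Big\rceil .$$
Then $1\le r\le s$ and $krs\le16ks^3/\ell+ks\le\ell$. Among the terms of initial weight zero, choose $a_1,\ldots,a_k$, a grid with $r$ rows and $s$ columns for each $a_j$, and a set $P$ of $4\ell$ terms. These are at most $6\ell\le n/2$ terms.

For each $j$ in turn, the adversary plays rounds $t=1,\ldots,s$ on the $j$-th grid. Describe the classifier by (4), and let $b$ be the weight of column $t$.

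- If $b\ge c\sqrt r$, it presents column $t$, which is accepted.
- If not, and $q(P)\ge2c\sqrt\ell$, it presents $P$, which is accepted.
- Otherwise it selects the row whose entry in column $t$ is lightest. It presents the document $\mathbf x$ consisting of $a_j$, the entries of that row in columns $t,\ldots,s$, and the $\ell$ lightest terms of $P$.

We check that the last document is rejected. The entries of a row in columns $t,\ldots,s$ have occurred in exactly the same examples, so they have equal weights. In the selected row this weight is at most $b/r$. Lemma 10, applied to column $t$, gives $q_{a_j}\le b$. Hence
$$q(\mathbf x)<b+\frac{sb}r+\frac{c\sqrt\ell}2\le\frac{2sc}{\sqrt r}+\frac{c\sqrt\ell}2\le c\sqrt\ell\le c\sqrt{|\mathbf x|}.$$
The algorithm makes $ks=\Omega(\min\{n,(kn)^{2/3}\})$ mistakes.

In both upper bounds we take $\alpha_t=0$ and subtract the irrelevant examples with a factor so large that only alive terms have positive weight.

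For the bound $n$, give every relevant example the factor $1$ and take $c=1/\sqrt n$. Each mistake either gives a target term its first positive weight or removes an alive non-target term.

For the other bound we may assume $k\le\sqrt n$. Take $c=(\sqrt n/k)^{1/3}\ge1$ and $L=c\sqrt n$. Call a relevant example *short* if it has at most $2L$ alive terms when it is received, and *long* otherwise. Give short examples the factor $L$ and long ones the factor $1$. Every rejected document has weight less than $L$. A short example therefore raises some target weight from below $L$ to at least $L$, so there are at most $k$ short examples.

A long example has fewer than $L$ terms of positive weight. So it has $f>L$ alive terms that have never occurred before, and there are at most $n/L$ long examples. For an alive term $i$ let $v_i$ be the number of long examples containing it, and let $v_i=0$ for the other terms. Since $\mathbf v\le\mathbf q$, a long example increases $\|\mathbf v\|^2$ by at most $2L+(L+f)\le4f$. The total increase is at most $4n$.

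At most $2kL$ irrelevant examples contain an alive term of an earlier short example. Every other irrelevant example satisfies $v(\mathbf x)=q(\mathbf x)\ge c\sqrt{|\mathbf x|}$. By the Cauchy–Schwarz inequality, it decreases $\|\mathbf v\|^2$ by at least $c^2$. Since $kL=n/c^2=(kn)^{2/3}$, the number of mistakes is at most
$$k+\frac nL+2kL+\frac{4n}{c^2}\le8(kn)^{2/3}.\qquad\square$$

## 5. Discussions

### 5.1. Fixed Thresholds

The falling threshold in Theorem 11 is necessary. Consider an incremental algorithm with $m=m_1$, $\mathbf q_1=\mathbf 0$, $\alpha_t=1$, a constant threshold $\theta>0$, and any factors allowed by Definition 2. We show that it makes $\Omega(n)$ mistakes on a single target term $a$.

Let $U,U'$ be disjoint sets of $\ell=\lfloor(n-1)/2\rfloor$ other terms. If $q(U\cup U')\ge\theta$, the adversary presents a minimal accepted subset of $U\cup U'$. If not, and $q_a<\theta/2$, it presents $a$ together with the lighter of $U$ and $U'$, which is rejected.

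Let $M=\sum_{i\in U\cup U'}\min\{q_i,\theta\}$. An irrelevant example decreases $M$ by less than $2\theta$. A relevant example with factor $\beta$ increases $M$ by at least $\ell\min\{\beta,\theta/2\}$. The adversary stops only when $q_a\ge\theta/2$ and $M<\theta$. By then the increases total at least $\ell\theta/2$, so there have been at least $(\ell-2)/4$ mistakes.

### 5.2. Dense Initial Queries

A query made of a few keywords is sparse. The lower bound of Theorem 14 does need some such assumption. Let $k=1$, $m=m_1$ and $\mathbf q_1=(1,\ldots,1)$. With $R$ and $N$ as before, the vector
$$\Big[\sum_{\mathbf x\in R}\mathbf x-(|R|-1)\mathbf q_1-\sum_{\mathbf x\in N}\mathbf x\Big]_+$$
is the indicator of the set $V$ of terms consistent with all examples. With the threshold $|V|/2$ this is the halving algorithm (see Littlestone, 1988), which makes at most $\log_2n$ mistakes. By Theorem 12, no initial query gives an incremental algorithm such an advantage under the inner product.

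## 6. Conclusions and Open Problems

Setting negative weights to zero changes the learning complexity of Rocchio's algorithm. With the inner product, Dice or Jaccard similarity, the incremental algorithm saves a factor of order $n^{1/(2k+1)}$ over the linear bound for each fixed $k$, and it cannot save more. With the cosine coefficient it remains linear. From the zero query, all the variants remain far from the logarithmic bound of Winnow. We leave the following problems open.

PROBLEM 1. Theorems 11 and 12 differ by a factor $O(k^3)$, and the two bounds of Theorem 13 by a factor $O(k)$. What are the optimal incremental bounds when $k$ grows with $n$?

PROBLEM 2. Definition 2 does not allow a relevant document to be subtracted, and Lemma 8 relies on this. If it is allowed, Theorem 14 still gives $\Omega(\sqrt{kn})$ mistakes from a sparse initial query. What is the correct exponent?

PROBLEM 3. For the Dice and Jaccard coefficients, Case 4 of Theorem 12 needs terms of small initial weight. Does the theorem hold for these two similarities with every initial query?
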